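# Nonserial Dynamic Programming with a Budget Constraint: A Short Proof by Merging and Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of a theorem of Sou, Sandberg and Johansson on nonconvex resource allocation. The problem has $n\ge2$ variables with values in a finite set $C$, and one budget constraint whose nonnegative data lie on a uniform grid $B$. The theorem states that $O((n-1)|B|^2|C|^2)$ comparisons suffice to find an optimal solution if the interaction graph is a tree or a forest. The proof alternates two operations on the problem itself: a leaf and its neighbor are merged into one variable, and redundant values of that variable are deleted. Both operations are classical. Arranged in this way, they need no subproblems, no cost-to-arrive functions and no separate proof for backtracking. The extension to arbitrary graphs with a given feedback vertex set is also derived, as are the two original correctness theorems.**

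## I. Introduction

### A. Problem Statement

The subject of this paper is the resource allocation problem

$$
\begin{aligned}
\underset{x_1,\ldots,x_n\in C}{\text{minimize}}\quad & \sum_{k=1}^{m}F_k(X_k)\\
\text{subject to}\quad & \sum_{j=1}^{n}g_j(x_j)\le b .
\end{aligned}\tag{1}
$$

Here $C$ is a finite set, each $X_k$ is a subset of the variables, and each $F_k$ is an arbitrary table with values in $\mathbb R\cup\{+\infty\}$. The *interaction graph* $H$ has nodes $1,\ldots,n$, with an edge $\{i,j\}$ whenever some $X_k$ contains both $x_i$ and $x_j$.

The resource is quantized. Taking the quantum as the unit, $b$ and all values $g_j(c)$ are nonnegative integers. The budget grid is $B=\{0,1,\ldots,\bar b\}$ for some $\bar b\ge b$. Appendix B relates this convention to the one in [1].

### B. Motivations

Sou, Sandberg and Johansson [1] arrived at (1) through the scheduling of household appliances. Their main result is that dynamic programming (DP) solves it with $O((n-1)|B|^2|C|^2)$ comparisons when $H$ is a forest [1, Theorems 1 and 2, Corollary 2]. Their proof attaches subproblems to partial subtrees and identifies the optimal values by a double induction. A second argument then certifies the solution obtained by backtracking.

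Two other routes are known.

The first is DP over a rooted decomposition, as used for tree knapsack problems [2, Section 2.2], inference under global constraints [3] and Pareto sets [4]. It defines a subproblem for each node of the decomposition, and proves that a recurrence solves these subproblems.

The second, and the shortest known to the author, is variable elimination [5], [6] over a semiring of vectors indexed by $B$, with min-plus convolution as the product. Such semirings are developed in [7], [8]. A self-contained proof on this route must verify the semiring laws, express the optimum through a sum of products, justify the elimination, and recover a minimizer. The last task requires backtracking or, as in [8], a further semiring that carries solutions.

### C. Contributions of the Paper

The contribution is the proof in Section II. It regards a list of partial solutions as the domain of one variable in a smaller instance. The list therefore never has to be shown optimal for a subproblem, and no algebraic structure has to be built. Two facts remain to be checked: regrouping a sum does not change it, and a value may be replaced by an equivalent one that costs no more. The complexity bound counts the pairs in a product of two lists, and the surviving list entries are themselves solutions.

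The ingredients are not new. Removing leaves is the basic step of nonserial DP [5]. Pruned lists of partial solutions go back to Nemhauser and Ullmann [9], and the deletion of interchangeable values to Freuder [10]. The closest precedents are algorithms that combine and prune lists along a tree or an elimination order [4], [11], [12]. The algorithm below is a list form of the known DP, and only the simplification of its proof is claimed. An argument this short may also be known informally.

Section III treats graphs with cycles. Appendix A shows that the same viewpoint proves Theorems 1 and 2 of [1] for the original algorithm. No result of [1] is used in any proof.

## II. Merging and Pruning with Tree Interaction Graph

Let $H$ be a forest. Each $X_k$ is a clique of $H$, so it has at most two members. Join the components of $H$ by edges of zero cost, and add up the terms belonging to each node or edge, assigning constants to node 1. Then $H$ is a tree with edge set $E$, and the objective reads

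$$
\sum_j f_j(x_j)+\sum_{\{i,j\}\in E}F_{ij}(x_i,x_j).
$$

This preparation compares no costs.

Now allow each node $j$ to choose from a finite list $L_j$ of *options*. An option $p$ has a *label* $\ell(p)\in C$, a nonnegative integer *weight* $g(p)$ and a *price* $f(p)\in\mathbb R\cup\{+\infty\}$. The problem becomes

$$
\begin{aligned}
\underset{p_j\in L_j}{\text{minimize}}\quad & \sum_j f(p_j)+\sum_{\{i,j\}\in E}F_{ij}\big(\ell(p_i),\ell(p_j)\big)\\
\text{subject to}\quad & \sum_j g(p_j)\le b .
\end{aligned}\tag{2}
$$

The algorithm reduces (2) to a single node.

**step 0 (initialization):** For each node $j$ and each $c\in C$, put in $L_j$ an option with label $c$, weight $g_j(c)$ and price $f_j(c)$.

**step 1 (merging):** Take any leaf $w$, with neighbor $v$. Delete $w$ and its edge, and replace $L_v$ by $L_v\times L_w$, where

$$
\begin{aligned}
\ell(p,q)&=\ell(p),\\
g(p,q)&=g(p)+g(q),\\
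f(p,q)&=f(p)+f(q)+F_{vw}\big(\ell(p),\ell(q)\big).
\end{aligned}\tag{3}
$$

**step 2 (pruning):** Delete from $L_v$ the options of weight greater than $b$. Among options with the same label and weight, keep only one of least price. If more than one node remains, return to **step 1**.

**step 3 (output):** Return an option of least price in the remaining list. If the list is empty, report that the budget cannot be met.

The output is a nested pair containing one initial option of every node, that is, an assignment of $x_1,\ldots,x_n$. For example, on the line 1–2–3, merging 3 into 2 and then 2 into 1 produces options of the form $(x_1,(x_2,x_3))$.

*Theorem 1:* Let $n\ge2$ and let $H$ be a tree or a forest. The algorithm returns an optimal solution of (1), or correctly reports that the budget cannot be met, using $O((n-1)|B|^2|C|^2)$ comparisons.

*Proof:* After **step 0**, problem (2) is problem (1).

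*Merging only rewrites (2).* Choosing $p\in L_v$ and $q\in L_w$ is the same as choosing the pair $(p,q)$. By (3), the total weight is unchanged. So is the objective: the price of the pair collects the terms of $v$, $w$ and their edge, the leaf $w$ has no other edge, and the other edges at $v$ see the same label as before.

*Pruning preserves feasibility and the optimum.* Since weights are nonnegative, an option heavier than $b$ belongs to no feasible choice. Any other deleted option can be replaced by the retained option with the same label and weight. This changes neither the total weight nor any edge term, and does not raise the price.

After $n-1$ rounds one node is left, and all its options meet the budget. A cheapest one is therefore optimal for (1), and there is none exactly when the budget cannot be met.

An initial or pruned list has at most $|B||C|$ options, so each round forms at most $|B|^2|C|^2$ pairs. Each pair is compared once with the budget, and at most once with the cheapest pair so far in its cell of an array indexed by $C\times B$. Finally, **step 3** takes at most $|B||C|$ comparisons. ■

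*Remark 1:* Store each pair as two pointers, together with its label, weight and price. With unit-cost arithmetic and table access, the bound in Theorem 1 then covers all the work in **steps 0–3**, including writing out the solution. The bound is pseudo-polynomial, since $|B|$ can be exponential in the number of digits of $b$.

*Remark 2:* If either list in a merge is still an initial list, the round forms at most $|B||C|^2$ pairs. This is the special-case saving noted in [1]. When $H$ is a line processed from one end, it applies to every round and gives the serial bound $O(n|B||C|^2)$.

*Remark 3:* The usual device of minimizing over the leaf first sharpens Theorem 1. For each $(c,\gamma)\in C\times B$, select among the options $q\in L_w$ of weight $\gamma$, if there are any, one minimizing $f(q)+F_{vw}(c,\ell(q))$. This takes $O(|B||C|^2)$ comparisons. Pair each $p\in L_v$ only with the options selected for $c=\ell(p)$, which gives at most $|B|^2|C|$ pairs. Every omitted pair either exceeds the budget or has the same label and weight as a formed pair of no greater price. Hence **step 2** could have deleted it, and $O\big((n-1)|B||C|(|B|+|C|)\big)$ comparisons suffice.

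## III. Extension to Arbitrary Interaction Graph

Cycles are handled by the enumeration proposed in [1, Section III]. A *feedback vertex set* is a set of nodes whose removal leaves a forest.

*Corollary 1:* Given a feedback vertex set $S$ of $H$, problem (1) can be solved with $O(n|B|^2|C|^{|S|+2})$ comparisons.

*Proof:* Consider each assignment of the variables in $S$ that consumes at most $b$. There are at most $|C|^{|S|}$ of them. Substitute the assignment into the objective and subtract its consumption from $b$. The result is an instance of (1) whose interaction graph is the forest $H-S$. Solve it by Theorem 1, or by inspection if fewer than two variables remain. The best solution over all these instances is optimal. If none has a solution, the budget cannot be met. ■

With a minimum feedback vertex set, this is the bound of [1, Section III]. The factor $n$, inherited from the tree bound, is not displayed there. The work of finding $S$ is not included.

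## IV. Conclusions

The tree theorem of [1] follows from regrouping a sum and replacing one option by another. The tree structure supplies a leaf, so that a merged option needs only one label. The budget grid limits the number of weights. Together they keep every pruned list to at most $|B||C|$ entries, which yields the stated complexity.

## Appendix A

This appendix is not needed for Theorem 1. It recovers the statements that [1] makes about its own tables and backtracking.

As in [1], let $H$ be a tree with edge costs only, so that $f_j=0$. Each node $v$ has a table on $C\times B$. Initially $J_v(c,\beta)$ is $0$ if $g_v(c)\le\beta$, and $\infty$ otherwise. When a leaf $w$ is absorbed into its neighbor $v$, the new table is

$$
J_v^{\rm new}(c,\beta)=\min_{d\in C,\ \gamma\in B,\ \gamma\le\beta}\big\{F_{vw}(c,d)+J_w(d,\gamma)+J_v(c,\beta-\gamma)\big\}.\tag{4}
$$

Let $T_v$ be the subtree formed by $v$ and the nodes absorbed into it so far, directly or indirectly.

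Backtracking starts at the last node $r$, from an entry $J_r(c,b)$ that is least over $c$. It repeatedly replaces an entry by the two entries attaining its minimum in (4). This ends with one initial entry for each node $j$, whose first argument is taken as $x_j$.

*Proposition 1 (Theorems 1 and 2 of [1]):* The following hold for every order of absorption.

(a) At every stage, $J_v(c,\beta)$ is the least cost of the edges of $T_v$, over assignments of $T_v$ with $x_v=c$ and consumption at most $\beta$. An empty minimum is $\infty$.

(b) If (1) has a feasible solution of finite cost, backtracking returns an optimal solution.

*Proof:* Perform the merges of Section II in the same order, without pruning. Then $L_v$ lists all assignments of $T_v$, with $x_v$ as label, the consumption as weight and the cost as price. Thus (a) says that

$$
J_v(c,\beta)=\min\{f(p):\ p\in L_v,\ \ell(p)=c,\ g(p)\le\beta\}.
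$$

This holds initially. It is preserved by (3) and (4), because $g(p)+g(q)\le\beta$ exactly when some $\gamma\in B$ with $\gamma\le\beta$ satisfies $g(q)\le\gamma$ and $g(p)\le\beta-\gamma$.

For (b), backtracking from a finite entry $J_v(c,\beta)$ yields an option with label $c$, weight at most $\beta$ and price $J_v(c,\beta)$. This is clear for an initial entry. For a later one, it follows by pairing the options of the two finite entries attaining (4). By (a), the starting entry equals the optimal value of (1), so its option is an optimal solution. ■

## Appendix B

In [1], $B$ is introduced as a set of nonnegative multiples of a quantum that contains $b$ and all values $g_j(c)$. The recursion there also evaluates tables at differences of elements of $B$, so $B$ is implicitly closed under nonnegative differences. A finite set with this property, other than $\{0\}$, has the form $\{0,\delta,\ldots,k\delta\}$. To see this, repeatedly subtract its least positive element $\delta$ from any member. Taking $\delta$ as the unit gives the grid of Section I.

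Some such convention is necessary. If $B$ only had to contain $b$ and the values $g_j(c)$, it could be chosen with at most $n|C|+1$ elements. A running time polynomial in $n$, $|B|$ and $|C|$ would then solve the NP-hard 0–1 knapsack problem in polynomial time, since that problem is a case of (1) with $C=\{0,1\}$ and no edges.
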